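# Optimal Posterior Sampling in Continuing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling in an average-reward Markov decision process with $S$ states, $A$ actions and no resets. The best previous bound on its Bayesian regret is $\tilde O(HS\sqrt{AT})$, where $H$ bounds the span of the optimal bias, while the minimax rate is $\sqrt{HSAT}$. We close this gap for an existing algorithm, continuing PSRL. Under every prior with span at most $H$, its regret is $\tilde O(\sqrt{HSAT}+HS^2A)$. Under independent Dirichlet priors with arbitrary parameters, the second term disappears and $H$ can be replaced by the expected span. Learning then takes place well before there are enough data to estimate the transition model.

## 1 Introduction

Fix a set $\mathcal S$ of $S$ states, a set of $A$ actions and a finite set $\mathcal R\subset[0,1]$ of rewards. A Markov decision process (MDP) $M$ assigns to each state-action pair $x=(s,a)$ a distribution $P_x$ over outcomes $(r,s')\in\mathcal O=\mathcal R\times\mathcal S$. Let $M$ be drawn from a prior known to the agent, and fix an initial state $s_1$. At time $t$ the agent selects $x_t=(s_t,a_t)$ and observes $(r_t,s_{t+1})\sim P_{x_t}$. The process is never reset. If $g$ is the optimal long-run average reward of $M$, then

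$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T(g-r_t).$$

Let $H$ bound the span of the optimal bias function. For $S,A\ge 10$, $H\gtrsim\log_A S$ and $T\ge HSA$, there are priors under which every agent has regret $\Omega(\sqrt{HSAT})$ (Jaksch et al., 2010).

We show that posterior sampling attains this rate up to a logarithmic factor. The agent follows one exact posterior sample at a time and replaces it at random times. It uses no bonuses, no inflation of the posterior and no span constraint in planning.

Posterior sampling for reinforcement learning (PSRL) is due to Strens (2000) and was analyzed in episodic problems by Osband et al. (2013). Osband and Van Roy (2017a) conjectured that it is optimal there, and Goo and Hong (2026) recently obtained the minimax leading term under arbitrary priors. The absence of resets causes further difficulties (Osband and Van Roy, 2016). To our knowledge, the best Bayesian bounds for posterior sampling without resets are $\tilde O(HS\sqrt{AT})$ by Ouyang et al. (2017) and $\tilde O(\tau S\sqrt{AT})$ by Xu et al. (2024), where $\tau$ bounds the reward averaging time of every policy. Agrawal and Jia (2017) announced a $\sqrt S$ dependence for an optimistic variant with many samples, but the concentration inequality behind it is incorrect (Qian et al., 2020), and the corrected bound is linear in $S$.

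Optimistic algorithms do reach the minimax rate for large $T$ (Zhang and Ji, 2019; Boone and Zhang, 2024). The smallest additive term we know of is $\tilde O(HS^2A)$, which requires a known bound on the span (Zamir et al., 2026). Our bound for general priors matches it. Our bound for Dirichlet priors has no such term, and appears to be new for any algorithm.

## 2 Discounting and concentration

This section collects definitions and two elementary comparisons. For a distribution $p$ and a function $f$ on $\mathcal O$, write $pf$ for the mean, $\mathrm{Var}_p f$ for the variance and $\mathrm{sp}\,f=\max f-\min f$ for the span. A function of the state is viewed as a function of the outcome through $s'$. We write $X\lesssim Y$ when $X\le CY$ for a universal constant $C$.

**Definition 1 (Gain and bias).** An MDP $M$ has gain $g$ and bias $h:\mathcal S\to\mathbb R$ if

$$g+h(s)=\max_a P_{(s,a)}(r+h)\quad\text{for all } s.$$

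We take a bias of least span and set $H(M)=1+\mathrm{sp}\,h$ and $\bar H=\mathbb E\,H(M)$.

We assume that a gain and a bias exist almost surely under the prior. They exist for every weakly communicating MDP (Puterman, 1994).

**Definition 2 (Continuing PSRL; Xu et al., 2024).** Fix $L\ge1$ and let $\gamma=1-1/L$. The agent starts an *episode* at time 1, and independently with probability $1/L$ at each later time. At the start of episode $k$ it draws an MDP $M_k$ from the posterior. It follows an optimal $\gamma$-discounted policy of $M_k$ until the next episode starts.

Let $V^M$ be the optimal discounted value function of $M$, and let $f^M(r,s')=r+\gamma V^M(s')$. Both take values in $[0,L]$, and $V^M(s)=\max_aP_{(s,a)}f^M$. The following fact is standard (Wei et al., 2020).

**Proposition 1 (Gain vs discounted value).** For all $s$, $|V^M(s)-Lg|\le \mathrm{sp}\,h$. In particular, $\mathrm{sp}\,V^M$ and $\mathrm{sp}\,f^M$ are at most $2H(M)$.

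*Proof.* Since $1+\gamma L=L$, the discounted Bellman operator does not increase $Lg+h-\min h$ and does not decrease $Lg+h-\max h$. The operator is a monotone contraction, so its fixed point lies between these two functions. ∎

**Definition 3 (Matching).** A distribution $Q$ *matches* $p$ on $f$ at level $\theta$ if

$$|Qf-pf|\le\sqrt{\theta\,\mathrm{Var}_pf}+\theta\,\mathrm{sp}\,f.$$

Matching is automatic when $\theta\ge1$. By Bernstein's inequality, the empirical distribution of $n$ independent draws from $p$ matches $p$ on a fixed $f$ at level $4z/n$, with probability at least $1-2e^{-z}$.

A Dirichlet posterior has the same property conditionally on any data. Osband and Van Roy (2017b) showed that a Dirichlet average is dominated in convex order by a Gaussian whose variance depends on the range of $f$. We need a version that depends on the variance of $f$. Like theirs, it follows from the Gamma representation and a conditional expectation. Similar tail bounds appear in Tiapkin et al. (2022).

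**Proposition 2 (Gamma vs Dirichlet).** Let $P\sim\mathrm{Dirichlet}(\beta p)$, where $\beta>0$ and $p$ is a distribution on $\mathcal O$. For fixed $f$ and $z>0$, $P$ matches $p$ on $f$ at level $4z/\beta$ with probability at least $1-2e^{-z}$.

*Proof.* Put $y=f-pf$, $v=\mathrm{Var}_pf$ and $b=\mathrm{sp}\,f$. We may assume $v>0$. Write $P_o=\Gamma_o/\Gamma$, with independent $\Gamma_o\sim\mathrm{Gamma}(\beta p_o,1)$ and $\Gamma=\sum_o\Gamma_o$. The sum $\Gamma$ has mean $\beta$ and is independent of $P$. Hence

$$\mathbb E\Big[\beta^{-1}\sum_o\Gamma_oy_o\ \Big|\ P\Big]=Py.$$

Apply Jensen's inequality and the bound $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. For $|\lambda|\le\beta/(2b)$ this gives

$$\mathbb E e^{\lambda Py}\le\prod_o(1-\lambda y_o/\beta)^{-\beta p_o}\le e^{\lambda^2v/\beta}.$$

Chernoff's bound with $|\lambda|=\min\{\sqrt{\beta z/v},\,\beta/(2b)\}$ yields $|Py|\le2\sqrt{vz/\beta}+2bz/\beta$ with the stated probability. ∎

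**Example 1 (The function must be fixed).** Let $P$ be uniform on the simplex over $S$ states, so that $\beta=S$ and $p$ is the uniform distribution. Let $f(s)=\mathbf 1\{P(s)>1/S\}$. The Gamma representation and the law of large numbers give $Pf-pf\to1/e$ as $S\to\infty$. For a fixed indicator, the deviation is $O(S^{-1/2})$.

This matters because trajectories return to the same state. The value function of a sampled MDP therefore depends on the row that is used to average it.

## 3 Optimal Bayesian regret

Call a prior *product Dirichlet* if its rows are independent and $P_x\sim\mathrm{Dirichlet}(\alpha_x)$ for nonzero vectors $\alpha_x\in[0,\infty)^{\mathcal O}$. The *weight* of row $x$ is the sum of the entries of $\alpha_x$. Our main result is proved in Section 4.

**Theorem 1 (Regret of continuing PSRL).** Let $T\ge1$, $L\ge1$, $\ell=1+\log(SAT)$ and $\Lambda=SA\ell^2$.

**(a)** Under any product Dirichlet prior,

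$$\mathrm{BayesRegret}(T)\lesssim \frac{\bar HT}{L}+L\Lambda .$$

**(b)** Under any mixture of product Dirichlet priors whose row weights are at most $w$, the same bound holds with $\Lambda=SA\ell(\ell+w)$.

**(c)** Under any prior, and for any $B\ge1$,

$$\mathrm{BayesRegret}(T)\lesssim \frac{\bar HT}{L}+L\Lambda+BS\Lambda+T\,\mathbb P(H(M)>B).$$

Suppose that $\bar H<\infty$ and take $L=\max\{1,\sqrt{\bar HT/\Lambda}\}$. The first two terms may then be replaced by $\sqrt{\bar H\Lambda T}$. (When $\bar HT<\Lambda$, use the trivial bound $T$ on the regret.) Part (a) becomes

$$\mathrm{BayesRegret}(T)\lesssim\ell\sqrt{\bar HSAT}.$$

This is informative once $T$ exceeds a multiple of $\bar HSA\ell^2$, although the model has order $S^2A$ parameters. Part (b) allows dependence between rows, such as a shared unknown base measure or unknown supports.

If $H(M)\le H$ almost surely, part (c) gives

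$$\mathrm{BayesRegret}(T)\lesssim\ell\sqrt{HSAT}+\ell^2HS^2A.$$

The leading term matches the lower bound of Jaksch et al. (2010) up to the factor $\ell$. That lower bound is a worst case over all priors; we do not prove a separate one for the Dirichlet class.

A finite mean span already suffices for the leading term. In that case $B\,\mathbb P(H(M)>B)\to0$ as $B\to\infty$. Taking $B=\varepsilon\sqrt T/\ell$ with $\varepsilon$ small shows that, for the best $B$, the last two terms in (c) are $o(\ell\sqrt T)$.

The agent also does not need to know $T$.

**Corollary 1 (Unknown duration).** Suppose that $\bar H<\infty$. Restart the algorithm at each time $2^j$, keeping the posterior and tuning $L$ as above for duration $2^j$. Under a product Dirichlet prior, $\mathrm{BayesRegret}(T)\lesssim\ell\sqrt{\bar HSAT}$ for all $T$. Under any prior with $H(M)\le H$ almost surely, the same holds after adding $\ell^3HS^2A$.

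*Proof.* Both classes of priors are closed under conditioning on data. Apply Theorem 1 to the part of block $j$ that ends by time $T$, conditionally on the preceding history. The bound is affine in the posterior mean of $H(M)$, whose expectation is $\bar H$. The block therefore contributes $O(\ell\sqrt{\bar HSA2^j})$, plus $O(\ell^2HS^2A)$ in the second case. Sum over $j\le\log_2T$. ∎

## 4 Proof of Theorem 1

We first reduce the regret to the cumulative Bellman error of the sampled value functions. In doing so we abandon the analysis of an episode as soon as its data become out of date, at a cost of at most $L$. We then show that the cumulative variance of these value functions is of order $\bar HT$, up to terms that can be absorbed. Finally, we bound each Bellman error by the corresponding variance. Only this last step depends on the prior.

Let $t_k$ be the start of episode $k$, and let $K$ be the number of episodes started by time $T$. Write $P^k_x$, $V_k$ and $f_k$ for the rows of $M_k$, for $V^{M_k}$ and for $f^{M_k}$. In a sum over $t$, the index $k$ denotes the episode containing $t$, and $P_t=P_{x_t}$. Let $n_t(x)$ count the visits to $x$ before time $t$.

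Let $\mathcal G_t$ be generated by $M$, the history up to $x_t$, and the coin flips and samples drawn up to time $t$. Given all the coin flips and the history up to $s_{t_k}$, the MDPs $M$ and $M_k$ are independent and identically distributed. This is the posterior sampling identity of Osband et al. (2013). Together with Proposition 1, it gives

$$\mathbb E\sum_{k\le K}V_k(s_{t_k})=\mathbb E\sum_{k\le K}V^M(s_{t_k}),\qquad \mathbb E\sum_{t\le T}\mathrm{sp}\,V_k\le2\bar HT.\tag{1}$$

### 4.1 Regret vs Bellman error

In Section 4.3 we define a good event $G_k\in\mathcal G_{t_k}$ for each episode. Given that an episode starts at a time $t\le T$, its good event will fail with probability at most $1/T+\delta$. We will have $\delta=0$ in parts (a) and (b), and $\delta=2\,\mathbb P(H(M)>B)$ in part (c).

Call step $t$ of episode $k$ *active* if $t\le T$, the event $G_k$ holds, and

$$n_u(x_u)+1\le2\,(n_{t_k}(x_u)+1)\quad\text{for all }t_k\le u\le t.$$

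Let $\mathcal T$ be the set of active steps. The event $\{t\in\mathcal T\}$ lies in $\mathcal G_t$, and the active steps form an initial segment of each episode. Call an episode $k\le K$ *interrupted* if it contains an inactive step, and let $J$ count the interrupted episodes.

Each pair $x$ can violate the displayed condition by time $T$ in at most $\log_2T$ episodes. At most one episode runs past $T$. Since $\mathbb EK=1+(T-1)/L$, we obtain

$$\mathbb EJ\le SA\log_2T+2+\delta\,\mathbb EK,\qquad\text{so}\qquad L\,\mathbb EJ\lesssim L\Lambda+\delta T.\tag{2}$$

Set $\theta_k(x)=24\ell/(n_{t_k}(x)+1)$ and $\theta_t=\theta_k(x_t)$. By the definition of an active step,

$$\sum_{t\in\mathcal T}\theta_t\le48\ell\sum_{t\le T}\frac1{n_t(x_t)+1}\le48\,SA\ell^2.\tag{3}$$

**Lemma 1 (Telescoping within episodes).** Let $U_k:\mathcal S\to[0,b]$ be $\mathcal G_{t_k}$-measurable, where $b$ is a constant. Then

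$$\mathbb E\sum_{k\le K}U_k(s_{t_k})\le\mathbb E\sum_{t\in\mathcal T}\big(U_k(s_t)-\gamma P_tU_k\big)+b\,\mathbb EJ.$$

*Proof.* Let $I_{t+1}$ indicate that no episode starts at time $t+1$. Then $\mathbb E[I_{t+1}U_k(s_{t+1})\mid\mathcal G_t]=\gamma P_tU_k$. Sum $U_k(s_t)-I_{t+1}U_k(s_{t+1})$ over the active steps of episode $k$. If the episode is not interrupted, the sum is $U_k(s_{t_k})$. Otherwise it is $U_k(s_{t_k})$ minus the value of $U_k$ at the first inactive step. Sum over $k$ and take expectations. ∎

Define the Bellman error and its cumulative size by

$$e_t=(P^k_{x_t}-P_t)f_k,\qquad \mathcal E=\mathbb E\sum_{t\in\mathcal T}|e_t|\le LT.$$

The agent acts greedily in $M_k$, so

$$V_k(s_t)=P_tr+\gamma P_tV_k+e_t.\tag{4}$$

**Lemma 2 (Regret decomposition).** $\mathrm{BayesRegret}(T)\le\bar HT/L+L\,\mathbb EJ+\mathcal E$.

*Proof.* Rewards are nonnegative. By (4) and Lemma 1 with $U_k=V_k$,

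$$\mathbb E\sum_{t\le T}r_t\ge\mathbb E\sum_{t\in\mathcal T}P_tr\ge\mathbb E\sum_{k\le K}V_k(s_{t_k})-L\,\mathbb EJ-\mathcal E.$$

The count $K$ is independent of $M$, and $\mathbb EK\ge T/L$. By (1) and Proposition 1, the first term on the right is at least

$$\frac TL\,\mathbb E\min_sV^M(s)\ge T\,\mathbb Eg-\frac{\bar HT}L.\qquad∎$$

### 4.2 Variance vs span

The next lemma is a form of the total variance argument used by Azar et al. (2017), adapted to interrupted episodes.

**Lemma 3 (Cumulative variance).** Let $U_k$ be as in Lemma 1. Suppose that $U_k(s_t)\le\gamma P_tU_k+c_t$ on active steps, with $c_t\ge0$. Then

$$\mathbb E\sum_{t\in\mathcal T}\mathrm{Var}_{P_t}(\gamma U_k)\le b^2\,\mathbb EJ+2\,\mathbb E\sum_{t\in\mathcal T}U_k(s_t)\,c_t.$$

*Proof.* By convexity of the square, $(\gamma P_tU_k)^2\ge U_k(s_t)^2-2U_k(s_t)c_t$. Since $\gamma^2\le\gamma$,

$$\mathrm{Var}_{P_t}(\gamma U_k)\le\gamma P_t(U_k^2)-U_k(s_t)^2+2U_k(s_t)c_t.$$

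Apply Lemma 1 to $U_k^2$ and discard its nonnegative left side. ∎

By (4), the function $U_k=V_k-\min V_k$ satisfies the hypothesis with $c_t=1+|e_t|$ and $b=L$. For this choice, $U_k(s_t)c_t\le\mathrm{sp}\,V_k+L|e_t|$. We also have $\mathrm{Var}_{P_t}f_k\le2\,\mathrm{Var}_{P_t}(\gamma V_k)+1$. Using (1) and $\bar H\ge1$, we conclude that

$$\mathcal V:=\mathbb E\sum_{t\in\mathcal T}\big(1+\mathrm{Var}_{P_t}f_k\big)\lesssim\bar HT+L^2\,\mathbb EJ+L\mathcal E.\tag{5}$$

Only the first moment of the span enters this bound.

### 4.3 Sampled vs true transitions

Put $R=\bar HT/L+L\Lambda$, and note that $\sqrt{\bar H\Lambda T}\le R$. By Lemma 2 and (2), it remains to bound $\mathcal E$.

When an episode $k$ and a pair $x$ are fixed, we write $n=n_{t_k}(x)$ and $\theta=\theta_k(x)$. We take $z=3\ell$ in the concentration bounds. If $n\ge1$ then $\theta\ge4z/n$, and if $n=0$ then $\theta\ge1$. In both cases $\theta\ge1/T$.

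#### 4.3.1 Product Dirichlet priors

Condition on the history at the start of episode $k$. The rows of $M$ and $M_k$ are then all independent. Both $P_x$ and $P^k_x$ have law $\mathrm{Dirichlet}(\beta p)$, where $p$ is the posterior mean and $\beta\ge n$. Put $v=\mathrm{Var}_pf_k$.

**The true row.** Require that $P_x$ match $p$ at level $\theta$ on $f_k$ and on $q=(f_k-pf_k)^2$. Both functions are independent of $P_x$, so Proposition 2 applies. The first requirement gives

$$|(P_x-p)f_k|\le\sqrt{\theta v}+\theta L.\tag{6}$$

We have $pq=v$, $\mathrm{sp}\,q\le L^2$ and $\mathrm{Var}_pq\le L^2v$. Moreover, $P_xq\le\mathrm{Var}_{P_x}f_k+L\,|(P_x-p)f_k|$. The two requirements together give

$$v\le\mathrm{Var}_{P_x}f_k+2L\sqrt{\theta v}+2\theta L^2.$$

Since $2L\sqrt{\theta v}\le v/2+2\theta L^2$, it follows that

$$v\le2\,\mathrm{Var}_{P_x}f_k+8\theta L^2.\tag{7}$$

**The sampled row.** Here $f_k$ depends on $P^k_x$, but only through one number. This is the observation behind the absorbing MDPs of Agarwal et al. (2020) and Li et al. (2020). Their rows are independent because a generative model supplies the data. Ours are independent under the posterior, however the data were collected.

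For $u\in[0,L]$, let $V^u$ solve the Bellman equation of $M_k$ with the action value of $x$ replaced by the constant $u$. The modified operator is a monotone contraction of $[0,L]^{\mathcal S}$. Its fixed point has three properties.

1. $V^u$ does not depend on $P^k_x$.
2. $\|V^u-V^{u'}\|_\infty\le|u-u'|$, because the operator for $u'$ does not increase $V^u+|u-u'|$, and symmetrically.
3. $V^u=V_k$ at $u=P^k_xf_k$, because $V_k$ is then a fixed point.

Require that $P^k_x$ match $p$ at level $\theta$ on $r+\gamma V^u$ for each $u\in\{0,L/T,\dots,L\}$. By property 1, Proposition 2 applies conditionally on the other rows. By properties 2 and 3, one of these functions is within $L/T$ of $f_k$ in the supremum norm. The standard deviation is 1-Lipschitz in that norm, so

$$|(P^k_x-p)f_k|\le\frac{2L}T+\sqrt\theta\Big(\sqrt v+\frac LT\Big)+\theta L\le\sqrt{\theta v}+4\theta L.\tag{8}$$

**Summation.** Let $G_k$ be the event that these $T+3$ requirements hold for every $x$. It fails with probability at most $2SA(T+3)e^{-3\ell}\le1/T$. On active steps, (6), (7) and (8) give

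$$|e_t|\lesssim\sqrt{\theta_t\,\mathrm{Var}_{P_t}f_k}+\theta_tL.\tag{9}$$

By the Cauchy–Schwarz inequality, (3), (5) and (2),

$$\mathcal E\lesssim\sqrt{\Lambda\mathcal V}+L\Lambda\lesssim\sqrt{\bar H\Lambda T}+L\Lambda+\sqrt{L\Lambda\,\mathcal E}\lesssim R+\sqrt{R\,\mathcal E}.$$

Since $\mathcal E$ is finite, $\mathcal E\lesssim R$. This proves (a).

#### 4.3.2 Mixtures of Dirichlet priors

Let $Z$ index the mixture component of $M$. We may generate $M_k$ by first drawing a component $Z_k$ from its posterior. Include these variables in $\mathcal G_t$ along with their MDPs.

Given the history, $Z$ and $Z_k$, all rows are again independent and Dirichlet with weight at least $n$. However, the means $p$ of $P_x$ and $p'$ of $P^k_x$ may now differ. Define $G_k$ as before, using $p$ for the true row and $p'$ for the sampled row. Then (6) and (7) hold for $p$, and (8) holds with $p'$ and $\mathrm{Var}_{p'}f_k$ in place of $p$ and $v$.

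Both $p$ and $p'$ are pointwise at least $n/(n+w)$ times the empirical distribution of outcomes at $x$. Their total variation distance is therefore at most $w/(n+w)$. This is at most

$$\theta':=(1+w/\ell)\,\theta.$$

Consequently,

$$|(p'-p)f_k|\le\theta'L,\qquad \mathrm{Var}_{p'}f_k\le p'q\le v+\theta'L^2.$$

Thus (9) holds with $(1+w/\ell)\theta_t$ in place of $\theta_t$. By (3), these levels sum to at most $48SA\ell(\ell+w)$. The same summation as above proves (b).

#### 4.3.3 General priors

Let $\hat P_x$ be the empirical distribution of outcomes at $x$ before time $t_k$, chosen arbitrarily if $n=0$. Let $G_k$ be the event that $H(M)\le B$, that $H(M_k)\le B$, and that the following hold at level $\theta_k(x)$ for every $x$:

- $\hat P_x$ matches $P_x$ on $f^M$ and on the indicator of each next state;
- $\hat P_x$ matches $P^k_x$ on $f_k$ and on the indicator of each next state.

Given $M$, the successive outcomes at $x$ can be read from an i.i.d. sequence. By Bernstein's inequality and a union bound over $x$, $n$ and the $S+1$ functions, the first item fails with probability at most $2SAT(S+1)e^{-3\ell}\le1/(2T)$. The second item has the same probability, because $M$ and $M_k$ have the same joint law with the history. So $G_k$ fails with probability at most $1/T+\delta$, as required.

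**The Bellman error.** Fix an active step and drop the subscripts $x_t$ and $t$. Put $Y_k=V_k-V^M$, so that $\mathrm{sp}\,Y_k\le\min\{4B,2L\}$. Following Azar et al. (2017), we separate the true value function from a correction:

$$e_t=(P^k-\hat P)f_k+(\hat P-P)f^M+(\hat P-P)(\gamma Y_k).\tag{10}$$

Matching on indicators gives $\hat P(s')\le\frac32(P(s')+\theta)$ and $P^k(s')\le2\hat P(s')+3\theta$. Hence $P^k(s')\le3P(s')+6\theta$, and

$$\mathrm{Var}_{P^k}(\gamma V_k)\le3\,\mathrm{Var}_P(\gamma V_k)+24S\theta B^2.$$

Adding or removing the reward changes a standard deviation by at most 1. The first term of (10) therefore satisfies

$$|(P^k-\hat P)f_k|\lesssim\sqrt{\theta(1+\mathrm{Var}_Pf_k)}+S\theta B.$$

For the second term, $f^M=f_k-\gamma Y_k$ gives

$$|(\hat P-P)f^M|\le\sqrt{\theta\,\mathrm{Var}_Pf_k}+\sqrt{\theta\,\mathrm{Var}_P(\gamma Y_k)}+2\theta B.$$

For the third, we center $Y_k$ and apply the Cauchy–Schwarz inequality:

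$$|(\hat P-P)(\gamma Y_k)|\le\gamma\sum_{s'}\big(\sqrt{\theta P(s')}+\theta\big)|Y_k(s')-PY_k|\le\sqrt{S\theta\,\mathrm{Var}_P(\gamma Y_k)}+4S\theta B.$$

Summing over active steps and using (3), we obtain

$$\mathcal E\lesssim\sqrt{\Lambda\mathcal V}+\sqrt{S\Lambda\mathcal W}+BS\Lambda,\qquad \mathcal W:=\mathbb E\sum_{t\in\mathcal T}\mathrm{Var}_{P_t}(\gamma Y_k).\tag{11}$$

**The variance of the correction.** Since $V^M(s_t)\ge P_tf^M$, equation (4) implies

$$Y_k(s_t)\le\gamma P_tY_k+|e_t|.\tag{12}$$

The positive part $Y_k^+$ satisfies the same inequality, so Lemma 1 bounds the total overestimation of value. By (1), the total underestimation has the same expectation:

$$\mathbb E\sum_{k\le K}Y_k^-(s_{t_k})=\mathbb E\sum_{k\le K}Y_k^+(s_{t_k})\le\mathcal E+L\,\mathbb EJ.\tag{13}$$

The function $Y_k$ may be as large as $L$, whereas its span is at most $4B$ on $G_k$. We therefore center it before applying Lemma 3. Let $U_k=Y_k-\min Y_k$ on $G_k$, and let $U_k=0$ otherwise. Take $b=\min\{4B,2L\}$, so that $b^2\le8BL$. We have $-\min Y_k\le Y_k^-(s_{t_k})+\mathrm{sp}\,Y_k$ and $1-\gamma=1/L$. Thus (12) gives the hypothesis of Lemma 3 with

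$$c_t=|e_t|+\frac{Y_k^-(s_{t_k})+\mathrm{sp}\,Y_k}{L}.$$

Given $\mathcal G_{t_k}$, episode $k$ has expected length $L$. Hence (13) bounds the expected sum of the terms $Y_k^-(s_{t_k})/L$. By (1) and Proposition 1, $\mathbb E\sum_{t\le T}\mathrm{sp}\,Y_k\le4\bar HT$. Lemma 3 now yields

$$\mathcal W\lesssim B\Big(\mathcal E+L\,\mathbb EJ+\frac{\bar HT}L\Big).\tag{14}$$

**Summation.** Let $R'=R+BS\Lambda+\delta T$. By (2), $L\,\mathbb EJ\lesssim R'$. Then (5) and (14) give

$$\Lambda\mathcal V\lesssim L\Lambda\,(R'+\mathcal E),\qquad S\Lambda\mathcal W\lesssim BS\Lambda\,(R'+\mathcal E).$$

Both $L\Lambda$ and $BS\Lambda$ are at most $R'$. Substituting in (11) gives $\mathcal E\lesssim R'+\sqrt{R'\mathcal E}$, and so $\mathcal E\lesssim R'$. With Lemma 2, this proves (c) and finishes the proof of Theorem 1. ∎
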